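\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Non-Additivity of the Quantum Privacy Funnel Function:\\ a Square-Root Law and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy funnel function is the least leakage of private data that is compatible with disclosing a given amount of correlated public data. Datta, Hirche and Winter defined its quantum version and suspected that it is not additive. We ask how large the failure of additivity is, and for which finite-dimensional sources it occurs.

Our first result is that on $n$ copies of a fixed source, the largest gap between the function and its regularization is $\sqrt{nF/8\pi}+O(1)$. Here $F$ is the quantum Fisher information of the joint state $\rho_{YR}$ of the private system and the purifying reference, for the generator $\log\rho_Y-\log\rho_R$. If $F=0$, the gap stays below two bits for all $n$. If $F>0$, the second-order profile around the point of largest gap is the Gaussian one if and only if an explicit commutator vanishes. The proofs rest on a reduction to quantum estimation that is accurate to one bit in every dimension.

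Secondly, we show that additivity is undecidable, already for ensembles of pure states with rational data. In fact there is a universal constant $c>0$ such that no algorithm distinguishes a gap of zero from a gap of at least $c$. The quantum privacy funnel function can thus be computed to within one bit, but not to within $c/4$ bits.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be correlated random variables on finite alphabets. The owner of $X$ wants to release a variable $W$ that says much about $X$ and little about $Y$. Makhdoumi \emph{et al.}~\cite{MSFM} described this trade-off by the \emph{privacy funnel function}
\begin{equation}
G(t)=\min_{p(w|x):\ I(X;W)\ge t} I(Y;W),\qquad 0\le t\le H(X).
\end{equation}
It satisfies $G(t)\ge (t-H(X|Y))_+$, where $x_+=\max\{x,0\}$, and the inequality is in general strict~\cite{Calmon}. Datta, Hirche and Winter~\cite{DHW} observed that this bound is attained asymptotically on many copies of the source, by privacy amplification. Hence $G$ is not additive, unlike the information bottleneck function. The same authors defined a quantum privacy funnel function $G_q$. They suspected that it is non-additive as well, and left the matter open.

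Regularization reduces the whole curve to the position of a single corner. Everything else that the funnel says about a source is contained in its failure to be additive. We therefore ask: \emph{how far is $G_q$ from being additive, and can one tell for which sources it is additive?} Theorems~\ref{thm:sqrt} and~\ref{thm:profile} address the first question, and Theorem~\ref{thm:undec} answers the second in the negative.

\subsection*{Relation to earlier work}

The first-order behavior of $G_q$ is what the decoupling theorem~\cite{ADHW} leads one to expect. Finer results are known for related tasks. Hayashi and Tan~\cite{HT} found the $\sqrt n$ term of the information leaked by classical hashing, and other divergences are treated in~\cite{BCT}. Second-order rates against quantum side information go back to~\cite{TH}. Berta, Cheng and Yao~\cite{BCY} gave one-shot bounds and error exponents for decoupling in relative entropy.

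In these tasks the size of the output is prescribed. The privacy funnel is an optimization over all channels, with outputs of any size, so a converse cannot come from counting dimensions. Its second-order coefficient also turns out to differ in general from the conditional information variance that appears in~\cite{HT,TH}.

Concerning computation, Wolff \emph{et al.}~\cite{WCDHW} exhibited a source for which no finite output dimension attains the optimum of the quantum information bottleneck. For the funnel we exclude every algorithm, even at a fixed accuracy.

\section{Quantum privacy funnel}

All systems are finite-dimensional, logarithms are to base 2, and $S$ is the von Neumann entropy. A \emph{source} is a state $\rho_{XY}$, with purification $\psi_{XYR}$. We restrict to supports, so that $\rho_X$, $\rho_Y$ and $\rho_R$ are invertible. A channel from $X$ to $W$ has a Stinespring isometry $U:X\to WV$, which produces the pure state $\sigma_{WVYR}=U\psi U^\dagger$. Following~\cite{DHW},
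\begin{equation}
G_q(t)=\inf_{U:\ I(YR;W)_\sigma\ge t} I(Y;W)_\sigma,\qquad 0\le t\le 2S(X),
\end{equation}
with no bound on the dimension of $W$. Let $G_q^{(n)}$ be the function of $\rho^{\otimes n}$. We call the source \emph{additive} if $G_q^{(n)}(nt)=nG_q(t)$ for all $n$ and $t$.

The problem has a symmetric form. Put
\[
t_0=I(X;R)_\psi,\qquad u=I(Y;W)_\sigma,\qquad v=I(R;V)_\sigma .
\]
Since $\sigma$ is pure,
\begin{equation}\label{eq:uv}
I(YR;W)=S(X)+S(W)-S(V)=t_0+u-v .
\end{equation}

\begin{proposition}\label{prop:sym}
If $0\le t_0+s\le 2S(X)$, then $G_q(t_0+s)=\inf_U\max\{u,\,v+s\}$, where the infimum is over all isometries.
\end{proposition}

\begin{proof}
By~\eqref{eq:uv}, $U$ is feasible exactly when $u\ge v+s$, and then the maximum is $u$. Now let $U$ be infeasible. The identity channel has $(u,v)=(I(X;Y),0)$, and $I(X;Y)=2S(X)-t_0\ge s$. Mix $U$ with the identity channel, and give a copy of the flag to both $W$ and $V$. The pair $(u,v)$ mixes linearly, so for a suitable weight the mixture has $u'=v'+s$. It is feasible, and $u'\le v+s$.
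\end{proof}

In particular $G_q$ is 1-Lipschitz, and
\begin{equation}\label{eq:defect}
s_+\le G_q(t_0+s)\le s_++\Delta(\rho),\qquad\text{where}\quad \Delta(\rho):=G_q(t_0)=\inf_U\max\{u,v\}.
\end{equation}
We shall see that $\Delta(\rho^{\otimes n})=O(\sqrt n)$, so the regularization is
\[
G_q^{(\infty)}(t):=\inf_n \tfrac1n G_q^{(n)}(nt)=(t-t_0)_+ .
\]
Thus $\Delta(\rho)$ is the largest gap between $G_q$ and $G_q^{(\infty)}$. As $G_q^{(n)}(nt)\le nG_q(t)$ always holds, \emph{a source is additive if and only if $\Delta(\rho)=0$.}

\section{The privacy funnel as an estimation problem}

Consider the observable
\begin{equation}
D=\log\rho_Y\otimes 1_R-1_Y\otimes\log\rho_R .
\end{equation}
Its mean in $\psi$ is $S(X|Y)$, and its variance is the conditional information variance. For a classical source its outcome is $-\log p(x|y)$.

An \emph{estimator} is a measurement $\{M_\ell\}$ on $X$ with finitely many real outcomes. Its outcome $L$ and the outcome of $D$, which we also write $D$, have the joint law $\bra\psi M_\ell\otimes\Pi_d\ket\psi$, where $\Pi_d$ are the spectral projectors of $D$. Let $\phi(x)=\log(1+2^x)$. This function is increasing and 1-Lipschitz, with $\phi(x)-\phi(-x)=x$ and $x_+\le\phi(x)\le x_++1$. Define
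\begin{equation}
\Gamma(s)=\inf\{\E\,\phi(L-D):\ \E(L-D)=s\}.
\end{equation}

\begin{theorem}\label{thm:one}
Let $\kappa=\frac e4\log e<0.99$. For every source, and all $s$ with $0\le t_0+s\le2S(X)$,
\[
\Gamma(s)-1\le G_q(t_0+s)\le\Gamma(s)+\kappa .
\]
\end{theorem}

We use two entropy estimates as building blocks. They are one-shot forms of a familiar principle: a random bipartite vector is about as entangled as the smaller side allows~\cite{Page,SVW,AP}. Their proofs are in Appendix~\ref{app:entropy}. For a vector $g\in\mathcal H_1\otimes\mathcal H_2$, not necessarily normalized, let $\mathcal S(g)=-\tr\gamma\log\gamma$, where $\gamma$ is the reduced operator of $\ket g\bra g$ on either factor.

\begin{lemma}\label{lem:entropy}
Let $\alpha$ and $\beta$ be positive definite operators on $\mathcal H_1$ and $\mathcal H_2$, and write $\alpha+\beta$ for $\alpha\otimes1+1\otimes\beta$.

(I) If $\alpha$ and $\beta$ are states and $g$ is a unit vector, then
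$\mathcal S(g)\le 1-\bra g\log(\alpha+\beta)\ket g$.

(II) Let $\omega=\sum_{j=1}^r\ket{g_j}\bra{g_j}$ be a state with marginals $\omega_1\le\alpha$ and $\omega_2\le\beta$. For $z$ uniform on $\{\pm1,\pm i\}^r$,
\[
\E\,\mathcal S\Big(\sum_jz_jg_j\Big)\ge-\tr\omega\log(\alpha+\beta)-\kappa .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{(Converse).} Let $U$ be feasible, and restrict $W$ and $V$ to the supports of $\sigma_W$ and $\sigma_V$. Applying $U$ and then measuring $\log\sigma_V-\log\sigma_W$ is an estimator $L$, with $\E(L-D)=u-v\ge s$. Apply part (I) to the cut $WY|VR$, with $\alpha=\sigma_W\otimes\rho_Y$ and $\beta=\sigma_V\otimes\rho_R$:
\[
u=-\tr\sigma\log\alpha-S(WY)\ge\tr\sigma\log(1+\alpha^{-1}\otimes\beta)-1=\E\,\phi(L-D)-1 .
\]
Shifting $L$ down until $\E(L-D)=s$ can only decrease the right-hand side. Hence $u\ge\Gamma(s)-1$.

\emph{(Achievability).} We show that for every estimator $L$ and every $\epsilon>0$ there is an isometry with
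\begin{equation}\label{eq:ach}
u\le\E\,\phi(L-D)+\kappa+\epsilon,\qquad v\le\E\,\phi(D-L)+\kappa+\epsilon .
\end{equation}
This suffices by Proposition~\ref{prop:sym}, because $\E\,\phi(D-L)+s=\E\,\phi(L-D)$ when $\E(L-D)=s$.

The idea is to make the ratio of the sizes of $W$ and $V$ equal to $2^L$. The overall size is random and nearly scale invariant, so that neither size alone reveals $L$. This device comes from embezzlement~\cite{vDH,RV}.

As $\phi$ is Lipschitz, in proving~\eqref{eq:ach} we may assume that the outcomes are $h/q$, with $q$ a positive integer and $h$ an integer, $|h|\le\Lambda$. For large integers $m$ and $d$, let $\pi_j$ be the maximally mixed state on a space $\mathcal K_j$ of dimension $d_j=\lceil d\,2^{j/q}\rceil$. Put $W_0=\bigoplus_{j=1-\Lambda}^{m+\Lambda}\mathcal K_j$ and $V_0=\bigoplus_{j=1}^m\mathcal K_j$, and define a channel from $X$ to $W_0V_0$ by
\[
\mathcal E(\xi)=\frac1m\sum_{j=1}^m\sum_h\tr(M_{h/q}\,\xi)\ \pi_{j+h}\otimes\pi_j .
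\]
The state $\omega=(\mathcal E\otimes\mathrm{id})(\psi)$ satisfies
\[
\omega_{W_0Y}\le\alpha:=\frac1m\bigoplus_{j=1-\Lambda}^{m+\Lambda}\pi_j\otimes\rho_Y,\qquad
\omega_{V_0R}=\beta:=\frac1m\bigoplus_{j=1}^m\pi_j\otimes\rho_R .
\]
Let $E_1,\dots,E_r$ be Kraus operators of $\mathcal E$. Then
\[
U=2^{-r}\sum_{z\in\{\pm1,\pm i\}^r}\ket z_C\ket z_{C'}\otimes\sum_jz_jE_j
\]
is an isometry. We take $W=CW_0$ and $V=C'V_0$.

The state $\sigma_{WY}$ is block diagonal in $z$. Its blocks are $4^{-r}$ times the reduced operators of the vectors $g_z=\sum_jz_jE_j\ket\psi$, and these reduced operators average to $\omega_{W_0Y}$. Mutual information is at most the relative entropy to any product state. Comparing with $4^{-r}1_C\otimes\alpha/\tr\alpha$ and using part (II), we get
\begin{align*}
u&\le-\E\,\mathcal S(g_z)-\tr\omega\log\alpha+\log\tr\alpha\\
&\le\tr\omega\log(1+\alpha^{-1}\otimes\beta)+\kappa+\log(1+2\Lambda/m).
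\end{align*}
On the block $\mathcal K_{j+h}\otimes\mathcal K_j$ we have $\alpha^{-1}\otimes\beta=(d_{j+h}/d_j)\,2^{-D}$. For fixed $m$, the first term therefore tends to $\E\,\phi(L-D)$ as $d\to\infty$. In the same way $v\le\tr\omega\log(1+\alpha\otimes\beta^{-1})+\kappa$, where the first term tends to $\E\,\phi(D-L)$. Choosing first $m$ and then $d$ large gives~\eqref{eq:ach}.
\end{proof}

\begin{remark}\label{rem:sdp}
Shifting $L$ shows that $\Gamma(s)=\inf_L\max\{\E\,\phi(L-D),\,\E\,\phi(D-L)+s\}$, with no constraint on the mean. For $0<\epsilon<1$, clip $L$ at $\pm(\|D\|+\log\frac1\epsilon)$ and round it to a multiple of $\epsilon$. This raises either term by at most $3\epsilon$. With the outcomes fixed in this way, the infimum is a semidefinite program. Since $1+\kappa<2$, it follows that $G_q$ can be computed to within one bit.
\end{remark}

\section{Size of the non-additivity}\label{sec:size}

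Let $\lambda_i$ be the eigenvalues of $\rho_{YR}$, zeros included, and let $D_{ij}$ be the matrix elements of $D$ in a corresponding eigenbasis. The quantum Fisher information~\cite{BC} of the family $e^{-i\theta D}\rho_{YR}e^{i\theta D}$ is
\begin{equation}
F=2\sum_{\lambda_i+\lambda_j>0}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\,|D_{ij}|^2 .
\end{equation}
It vanishes exactly when $[D,\rho_{YR}]=0$. In this section, implied constants depend only on the source.

\begin{theorem}\label{thm:sqrt}
For every source,
\[
\Delta(\rho^{\otimes n})=\sqrt{\frac{nF}{8\pi}}+O(1).
\]
If $F=0$, then $\Delta(\rho^{\otimes n})<2$ for all $n$.
\end{theorem}

In particular, no source with $F>0$ is additive.

To describe the function near the corner, put $\nu=F/4$ and $g(s)=\E(s+\sqrt\nu Z)_+$, with $Z$ standard normal. Let $\Pi$ be the projector onto the support of $\rho_{YR}$. If $F>0$, then $0<t_0<2S(X)$, since otherwise the trivial or the identity channel would give $\Delta(\rho^{\otimes n})=0$. So for each $s$, the point $nt_0+s\sqrt n$ lies in the domain of $G_q^{(n)}$ once $n$ is large.

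\begin{theorem}\label{thm:profile}
Let $F>0$.

(a) If $[\Pi D\Pi,\rho_{YR}]=0$, then $G_q^{(n)}(nt_0+s\sqrt n)=\sqrt n\,g(s)+O(1)$, uniformly on the domain of $G_q^{(n)}$.

(b) If $[\Pi D\Pi,\rho_{YR}]\ne0$, then for every $s\ne0$,
\[
\limsup_{n\to\infty}\frac1{\sqrt n}\,G_q^{(n)}(nt_0+s\sqrt n)<g(s).
\]
\end{theorem}

As $g(0)=\sqrt{F/8\pi}$, in case (b) the Gaussian formula is correct at the corner and fails at every other $s$.

\subsection*{The least-squares estimator}

Write $\langle\,\cdot\,\rangle$ for expectations in $\psi$ or $\psi^{\otimes n}$. For a single-copy observable $O$, let $O_n$ be its sum over the $n$ copies. Following Personick~\cite{Personick}, let $A$ be the Hermitian operator on $X$ that solves
\begin{equation}\label{eq:A}
\tfrac12(A\rho_X+\rho_XA)=B:=\tr_{YR}D\psi,
\end{equation}
and put $N=A-D$. Taking the trace of~\eqref{eq:A} gives $\langle N\rangle=0$. In the Schmidt basis of $\psi$ for the cut $X|YR$,
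\[
B_{ij}=\sqrt{\lambda_i\lambda_j}\,D_{ji},\qquad A_{ij}=\frac{2B_{ij}}{\lambda_i+\lambda_j}.
\]
Hence $[A,\rho_X]=0$ if and only if $[\Pi D\Pi,\rho_{YR}]=0$. Moreover $\langle AD\rangle=\tr AB=\langle A^2\rangle$, so
\begin{equation}
\langle N^2\rangle=\langle D^2\rangle-\tr AB=\sum_{\lambda_i+\lambda_j>0}\Big(\frac{\lambda_i+\lambda_j}2-\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\Big)|D_{ij}|^2=\nu .
\end{equation}
This is the known expression of the Fisher information as a minimal variance on a purification~\cite{Escher}.

The next lemma is a central limit theorem for $D_n$ in the presence of the quantum system $X^n$. It holds in trace norm, so it applies to all estimators at once.

\begin{lemma}\label{lem:clt}
Let $\nu>0$ and $\chi(k)=\tr_{YR}e^{ikD}\psi$. There are $C,\delta>0$ such that for all $n$ and all $|k|\le\delta$,
\[
\big\|\chi(k)^{\otimes n}-e^{-n\nu k^2/2}\,e^{ikA_n/2}\rho_X^{\otimes n}e^{ikA_n/2}\big\|_1\le C\sqrt n\,k^2e^{-n\nu k^2/8}.
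\]
\end{lemma}

\begin{proof}
Let $\xi(k)=e^{\nu k^2/2}e^{-ikA/2}\chi(k)e^{-ikA/2}$. Then $\xi(0)=\rho_X$, and $\xi'(0)=0$ by~\eqref{eq:A}. Its trace is $\theta=e^{\nu k^2/2}\langle e^{-ikN}\rangle=1+O(|k|^3)$. Thus $\xi=\theta\rho_X+\zeta$, with $\tr\zeta=0$ and $\zeta=O(k^2)$.

Consider the Hilbert norm $\|M\|_*^2=\tr M^\dagger\rho_X^{-1}M$, and its analogue for $\rho_X^{\otimes n}$. It is multiplicative under tensor products, and it dominates the trace norm by the Cauchy--Schwarz inequality. In this norm $\rho_X$ is a unit vector orthogonal to $\zeta$. For $|k|\le1$ it follows that
\[
\|\xi^{\otimes n}-\theta^n\rho_X^{\otimes n}\|_*^2=(|\theta|^2+\|\zeta\|_*^2)^n-|\theta|^{2n}\le C_1nk^4e^{C_1n|k|^3}.
\]
Also $|\theta^n-1|\le C_1n|k|^3e^{C_1n|k|^3}$. Therefore
\[
\|\xi^{\otimes n}-\rho_X^{\otimes n}\|_1\le C_2\sqrt n\,k^2(1+\sqrt n|k|)\,e^{C_1n|k|^3}.
\]
Choose $\delta\le1$ with $C_1\delta\le\nu/4$. Multiply the operator inside the norm by $e^{-n\nu k^2/2}$, and on both sides by the unitary $e^{ikA_n/2}$. The claim follows because $(1+\sqrt n|k|)e^{-n\nu k^2/8}$ is bounded.
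\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sqrt} and~\ref{thm:profile}(a)]
If $F=0$, then $N\ket\psi=0$. Measuring $A_n$ then gives $L=D_n$ with certainty, and Theorem~\ref{thm:one} yields $\Delta(\rho^{\otimes n})\le\phi(0)+\kappa<2$.

Let $F>0$, and define
\[
\Theta_n(s)=\inf\{\E(L-D_n)_+:\ \E(L-D_n)=s\sqrt n\},
\]
where $L$ ranges over estimators on $X^n$. By Theorem~\ref{thm:one},
\begin{equation}\label{eq:theta}
\big|G_q^{(n)}(nt_0+s\sqrt n)-\Theta_n(s)\big|\le2 .
\end{equation}
Since $x_+=(x+|x|)/2$, it remains to minimize $\E|L-D_n|$. As in covariant estimation~\cite{Holevo}, we expand the loss in Fourier modes:
\[
|x|=\frac1\pi\int_{\mathbb R}(1-\cos kx)\,\frac{dk}{k^2}.
\]
The operator $\widehat M(k)=\sum_\ell e^{-ik\ell}M_\ell$ is a contraction, by Naimark's theorem, and $\E e^{ik(D_n-L)}=\tr\widehat M(k)\chi(k)^{\otimes n}$. Put
\[
w(k)=\tr\widehat M(k)\,e^{ikA_n/2}\rho_X^{\otimes n}e^{ikA_n/2},
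\]
so that $|w(k)|\le1$. Then, uniformly over all estimators,
\begin{equation}\label{eq:fourier}
\E|L-D_n|=\frac1\pi\int_{\mathbb R}\big(1-e^{-n\nu k^2/2}\operatorname{Re}w(k)\big)\frac{dk}{k^2}+O(1).
\end{equation}
Indeed, by Lemma~\ref{lem:clt} the error from $|k|\le\delta$ is at most $C\int\sqrt n\,e^{-n\nu k^2/8}dk=O(1)$, and the error from $|k|>\delta$ is at most $4/(\pi\delta)$.

Measuring $A_n+s\sqrt n$ meets the constraint and gives $w(k)=e^{-iks\sqrt n}$. The main term of~\eqref{eq:fourier} is then $\sqrt n\,\E|s+\sqrt\nu Z|$, so $\Theta_n(s)\le\sqrt n\,g(s)+O(1)$.

For an arbitrary estimator, $\operatorname{Re}w\le1$ shows that the main term is at least $\sqrt{n\nu}\,\E|Z|$. Hence $\Theta_n(0)\ge\sqrt n\,g(0)-O(1)$, which proves Theorem~\ref{thm:sqrt}.

Finally, suppose that $[A,\rho_X]=0$, and let $Q_a$ be the spectral projectors of $A_n$. Then $\tr M_\ell Q_a\rho_X^{\otimes n}$ is a probability distribution on pairs $(a,\ell)$. The function $w$ is the characteristic function of $T=a-\ell$, and the constraint gives $\E T=-s\sqrt n$. The main term equals $\E|T+\sqrt{n\nu}Z|$, with $Z$ independent of $T$. By Jensen's inequality this is at least $\sqrt n\,\E|s+\sqrt\nu Z|$, which proves Theorem~\ref{thm:profile}(a).
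\end{proof}

Only the last step uses commutativity. Without it, a collective unitary applied before the measurement can skew the error distribution, and the asymmetric loss rewards this. That is the proof of Theorem~\ref{thm:profile}(b), given in Appendix~\ref{app:skew}.

\section{Undecidability of additivity}

By Theorem~\ref{thm:sqrt}, only sources with $F=0$ can be additive. Among these are the \emph{pure-state ensembles}, in which the private data is the label of a pure state:
\begin{equation}
\rho_{XY}=\sum_yq_y\ket{\varphi_y}\bra{\varphi_y}\otimes\ket y\bra y,\qquad
\ket\psi=\sum_y\sqrt{q_y}\,\ket{\varphi_y}\ket y\ket y .
\end{equation}
Here $D\ket\psi=0$ and $v=I(Y;V)$. Additivity thus asks for isometries that hide the label, up to arbitrarily small leakage, from each of their two outputs. This is an approximate form of \emph{masking}~\cite{MPSS}. We call an ensemble \emph{rational} if it is given by rational probabilities $q_y$ and a Gram matrix with entries in $\mathbb Q+i\mathbb Q$.

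\begin{theorem}\label{thm:undec}
There is a universal constant $c>0$ such that no algorithm, given a rational pure-state ensemble with either $\Delta=0$ or $\Delta\ge c$, decides which is the case. Consequently, for rational pure-state ensembles:

(a) additivity is undecidable;

(b) no algorithm computes $G_q(t)$ to within $c/4$ from the ensemble and a rational $t$;

(c) no computable function of the ensemble bounds the dimension of $W$ needed to come within $c/2$ of $G_q(t_0)$.
\end{theorem}

We reduce from nonlocal games. A game consists of a finite question set $Q$, an answer set $\{1,\dots,K\}$, a rational distribution $\pi$ on $Q\times Q$, and a set of winning tuples $(a,b,x,y)$. For an array $p(a,b|x,y)$, let $\mathrm{win}(p)$ be the sum of $\pi(x,y)p(a,b|x,y)$ over the winning tuples. The \emph{value} of the game is the supremum of $\mathrm{win}(p)$ over correlations of local measurements on finite-dimensional bipartite states.

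We call $p$ \emph{synchronous} if $p(a,b|x,y)=\tr\tau P^x_aP^y_b$, where $\{P_a^x\}_a$ are finite-dimensional projective measurements and $\tau$ is a state that commutes with all of them. Synchronous correlations form a convex set.

We need $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY} with answers of constant size, which is due to Dong \emph{et al.}~\cite[Thm.~6.10]{DFN}. For the form below see~\cite[Sec.~1 and Thm.~2.2]{CM}.

\begin{theorem}[\cite{JNVWY,DFN}]\label{thm:mip}
There are a constant $K$ and an algorithm that turns a Turing machine into a game with $K$ answers, with the following property. If the machine halts, some synchronous $p$ has $\mathrm{win}(p)=1$. Otherwise the value of the game is at most $1/2$.
\end{theorem}

\subsection*{From games to sources}

Gram matrices of unitaries are the factorizable Schur multipliers of Haagerup and Musat~\cite{HM}, and Musat and R{\o}rdam~\cite{MR} encoded synchronous correlations in such matrices. Our encoding is in the same spirit. What we need in addition is an error bound, in terms of the leakage, that does not depend on the number of questions.

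Let $\mu$ be the average of the two marginals of $\pi$, and discard the questions with $\mu(x)=0$. Let $\mathcal A$ be the affine space of real arrays $p$ such that
\begin{itemize}
\item $p(a,b|x,y)=p(b,a|y,x)$, and $p(a,b|x,x)=0$ for $a\ne b$;
\item $p(a|x):=\sum_bp(a,b|x,y)$ does not depend on $y$, and $\sum_ap(a|x)=1$.
\end{itemize}
Call $p\in\mathcal A$ \emph{admissible} if it is positive semidefinite as a matrix indexed by the pairs $(x,a)$. Every synchronous $p$ is admissible.

An admissible $p$ is the Gram matrix of vectors $e_{x,a}$, whose span we take as $X$. For fixed $x$ they are orthogonal. The sums $\sum_ae_{x,a}$ have all inner products equal to 1, so they are one and the same unit vector $e$. Let $\rho^p$ be the ensemble of the unit vectors
\[
\varphi_{x,z}=\sum_az_ae_{x,a},\qquad x\in Q,\quad z\in\{\pm1,\pm i\}^K,
\]
in which the label $(x,z)$ has probability $4^{-K}\mu(x)$. This ensemble is rational if $p$ is.

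\begin{lemma}\label{lem:game}
If $p$ is synchronous, then $\Delta(\rho^p)=0$. If $p$ is admissible and $\Delta(\rho^p)<\epsilon$, then the value of the game is at least $\mathrm{win}(p)-4K^4(2\epsilon)^{1/4}$.
\end{lemma}

\begin{proof}
Let $p$ be synchronous, and identify $W\otimes V$ with matrices under the Hilbert--Schmidt inner product. The map $e_{x,a}\mapsto P^x_a\sqrt\tau$ preserves inner products. It sends $\varphi_{x,z}$ to $(\sum_az_aP^x_a)\sqrt\tau$, where the first factor is a unitary that commutes with $\tau$. The two marginals are thus $\tau$ and $\tau^T$ for every label, and $u=v=0$.

For the second claim, take an isometry $U$ with $u,v<\epsilon$. Put $f_{x,a}=Ue_{x,a}$ and $f=Ue$. Let $\sigma_V^{x,z}$ be the state of $V$ given the label, and let $\delta_x=\E_z\|\sigma_V^{x,z}-\sigma_V\|_1$. Pinsker's inequality gives $\sum_x\mu(x)\delta_x\le\sqrt{2\epsilon}$. For $a\ne b$,
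\[
\E_z\,\bar z_az_b\,(\sigma_V^{x,z}-\sigma_V)=\tr_W\ket{f_{x,a}}\bra{f_{x,b}} .
\]
By Uhlmann's theorem, the right-hand side has trace norm $\|\sqrt{\gamma_a}\sqrt{\gamma_b}\|_1$, where $\gamma_a=\tr_V\ket{f_{x,a}}\bra{f_{x,a}}$. This fidelity is therefore at most $\delta_x$.

The bound of Barnum and Knill~\cite{BK} states that for positive operators $\gamma_a$ of total trace one, some measurement $\{M_a\}$ has $\sum_a\tr\gamma_a(1-M_a)\le\sum_{a\ne b}\|\sqrt{\gamma_a}\sqrt{\gamma_b}\|_1$. For each $x$ we thus obtain a measurement $\{M^x_a\}$ on $W$ with error probability at most $K^2\delta_x$. Each of the vectors $(1-M^x_a)f_{x,a}$ and $M^x_af_{x,b}$, $b\ne a$, then has norm at most $K\sqrt{\delta_x}$. Since $f=\sum_bf_{x,b}$,
\[
\|M^x_af-f_{x,a}\|\le K^2\sqrt{\delta_x}.
\]
Exchanging $W$ and $V$ gives measurements $\{\widetilde M^y_b\}$ on $V$, and numbers $\tilde\delta_y$, with the same properties. Consequently
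\[
\big|\bra fM^x_a\otimes\widetilde M^y_b\ket f-p(a,b|x,y)\big|\le K^2\Big(\sqrt{\delta_x}+\sqrt{\tilde\delta_y}\Big).
\]
Now sum over $a,b$ and average over $\pi$. Both marginals of $\pi$ are at most $2\mu$, so the strategy with shared state $f$ wins with probability at least $\mathrm{win}(p)-4K^4(2\epsilon)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Define $c$ by $4K^4(2c)^{1/4}=1/8$. Given a Turing machine, form the game of Theorem~\ref{thm:mip}, and order its questions.

A point of $\mathcal A$ is determined by the coordinates $p(a|x)$ and $p(a,b|x,y)$ with $a,b<K$ and $x<y$. Each function $h:Q\to\{1,\dots,K\}$ gives a synchronous correlation $1_{h(x)=a}1_{h(y)=b}$. Let $\mathcal P$ be the convex hull of these. Their coordinates, together with the constant 1, are linearly independent functions of $h$. So $\mathcal P$ is a rational polytope with non-empty interior in the coordinate space. We can therefore compute an integer $m$ such that $\frac14\mathcal P$ contains a closed axis-parallel cube of side $1/m$.

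List all admissible $p$ with coordinates in $\{0,\frac1m,\dots,1\}$ and $\mathrm{win}(p)\ge3/4$. The list is finite and computable.

If the machine halts, let $p^*$ be a synchronous correlation with $\mathrm{win}(p^*)=1$. The set $\frac34p^*+\frac14\mathcal P$ contains a grid point $p$. This $p$ is synchronous and is on the list, and $\Delta(\rho^p)=0$.

If the machine does not halt, every $p$ on the list has $\Delta(\rho^p)\ge c$. Otherwise Lemma~\ref{lem:game} would give a value of at least $5/8$.

An algorithm that distinguishes $\Delta=0$ from $\Delta\ge c$, run in parallel on the list, would thus decide the halting problem.

Statement (a) is immediate. For (b), recall that $\Delta=G_q(t_0)$ and that $G_q$ is 1-Lipschitz, and evaluate $G_q$ at a rational $t\in[0,t_0]$ within $c/8$ of $t_0$. For (c), a bound on $|W|$ lets us assume $|V|\le|W||X|$. The minimum of $\max\{u,v\}$ over such isometries would lie in $[\Delta,\Delta+c/2]$, and a finite search computes it to any accuracy.
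\end{proof}

\section{Examples}

\emph{Classical public data.} Let $\rho_{XY}=\sum_xp_x\ket x\bra x\otimes\rho_x$. Then $B=\tr_Y\rho_{XY}(\log\rho_Y-\log\rho_{XY})$ is diagonal, so $[A,\rho_X]=0$, and
\[
\nu=\sum_xp_x\Big[\tr\rho_x(\log\rho_x-\log\rho_Y)^2-\big(\tr\rho_x(\log\rho_x-\log\rho_Y)\big)^2\Big].
\]
For a uniform bit sent through a binary symmetric channel with crossover probability $\delta\in(0,1)$, this gives
\[
\Delta(\rho^{\otimes n})=\Big|\log\frac{1-\delta}\delta\Big|\sqrt{\frac{n\,\delta(1-\delta)}{2\pi}}+O(1).
\]

\emph{A two-qubit state.} The privacy funnel plotted in~\cite{DHW} belongs to the mixture of $(\ket{00}+\ket{11})/\sqrt2$, with weight $0.4$, and $\ket{11}$. Its purification has the form $\sum_x\sqrt{p_x}\ket x\ket x\ket{r_x}$. Again $A$ is diagonal, and $\nu$ is the average variance of $\log\rho_R$ in the states $r_x$:
\[
\nu=\frac3{52}\log^2\frac{5+\sqrt{13}}{5-\sqrt{13}}\approx0.398 .
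\]
This source is not additive. Its gap grows like $0.25\sqrt n$ bits, and its profile is Gaussian.

\emph{A non-Gaussian profile.} If $\rho_{YR}$ is invertible, then $\Pi=1$, and $F>0$ always leads to case (b) of Theorem~\ref{thm:profile}. For instance, let $X$ purify
\[
\rho_{YR}=\tfrac14\big(1+\tfrac12\,\sigma_z\otimes1+\tfrac12\,\sigma_x\otimes\sigma_x\big),
\]
where $\sigma_x,\sigma_z$ are Pauli matrices. Up to a constant, $D=\frac12(\log3)\,\sigma_z\otimes1$, and $F=\frac14\log^23$.

\emph{Additive sources.} Real vectors can be masked exactly, by sending the basis vectors to normalized anticommuting Hermitian unitaries~\cite{Zhu}. So every pure-state ensemble with a real Gram matrix is additive, with $G_q(t)=(t-S(X))_+$. The four BB84 states are an example.

\section{Conclusions}

We have determined the largest gap between the quantum privacy funnel function of $n$ copies and its regularization, up to a bounded term. A single commutator decides whether this gap stays bounded or grows as $\sqrt n$, and a Fisher information gives the rate of growth. No algorithm decides whether the gap is zero.

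Several questions remain. In case (b) of Theorem~\ref{thm:profile}, Eq.~\eqref{eq:theta} describes the function to within two bits, but we have not identified the limiting profile. The best accuracy to which $G_q$ can be computed lies between $c/4$ and one bit, and our $c$ is very small. The undecidable family has unbounded dimension, and we do not know whether a fixed dimension suffices. Finally, our argument does not cover the information bottleneck function, where the leakage is maximized instead of minimized.

\appendices

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

\emph{Part (I).} Write $g=\sum_i\sqrt{p_i}\,\ket{a_i}\ket{b_i}$ in Schmidt form. The compression of $(\alpha+\beta)/2$ to the span of the vectors $\ket{a_i}\ket{b_i}$ is diagonal. Its entries are $q_i=\frac12(\bra{a_i}\alpha\ket{a_i}+\bra{b_i}\beta\ket{b_i})$, and $\sum_iq_i\le1$. By the operator Jensen inequality for the logarithm,
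\[
\bra g\log\frac{\alpha+\beta}2\ket g\le\sum_ip_i\log q_i\le\sum_ip_i\log p_i=-\mathcal S(g).
\]

\emph{Part (II).} We use natural logarithms, so the constant to be proved is $e/4$. For arbitrary matrices $G_j$ and $G=\sum_jz_jG_j$, expanding the fourth moment gives
\begin{equation}\label{eq:fourth}
\E\tr(GG^\dagger)^2=\tr\Big(\sum_jG_jG_j^\dagger\Big)^2+\tr\Big(\sum_jG_j^\dagger G_j\Big)^2-\sum_j\tr(G_jG_j^\dagger)^2 .
\end{equation}

Let $a$ and $b$ be the outcomes of measuring $\alpha$ and $\beta$ jointly in the state $\omega$, and let $m=\max\{a,b\}$. For $s>0$, let $P_s$ be the spectral projector onto the event $m\le es$. It is a tensor product of two local projectors. Put $g=\sum_jz_jg_j$ and $\omega^s=P_s\omega P_s$. Let $\gamma$ and $\gamma_s$ be the reduced operators of $g$ and $P_sg$ on $\mathcal H_1$.

We have $\E\tr\gamma_s=\Pr(m\le es)$. The marginals of $\omega^s$ satisfy $\omega^s_1\le\alpha$ and $\omega_2^s\le\beta$, because the local projectors commute with $\alpha$ and $\beta$. So~\eqref{eq:fourth}, applied to the vectors $P_sg_j$, gives
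\[
\E\tr\gamma_s^2\le\tr(\omega^s_1)^2+\tr(\omega^s_2)^2\le\tr\omega^s(\alpha+\beta)=\E\big[(a+b)1_{m\le es}\big].
\]
Local projections do not increase any ordered Schmidt coefficient, and $\min\{x,s\}\ge x-x^2/(4s)$. Hence
\[
\E\tr\min\{\gamma,s\}\ge\E\tr\min\{\gamma_s,s\}\ge\Pr(m\le es)-\frac1{4s}\E\big[(a+b)1_{m\le es}\big].
\]

Integrate against $ds/s$ over $(0,T]$, where $T$ exceeds all values of $m$ and all eigenvalues of the finitely many operators $\gamma$. For $0<x\le T$ we have $\int_0^T\min\{x,s\}\,ds/s=x+x\ln(T/x)$. Since $\E\tr\gamma=1$, we obtain
\[
1+\ln T+\E\,\mathcal S(g)\ge\E\ln\frac{eT}m-\frac e4\,\E\,\frac{a+b}m .
\]
With $y=(a+b)/m\in[1,2]$, this reads
\[
\E\,\mathcal S(g)\ge-\E\ln(a+b)+\E\Big[\ln y-\frac e4y\Big].
\]
The function $\ln y-ey/4$ is concave. Its values at the endpoints are $-e/4$ and $\ln2-e/2>-e/4$, so the last term is at least $-e/4$. \qed

\section{Proof of Theorem~\ref{thm:profile}(b)}\label{app:skew}

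By~\eqref{eq:theta}, it suffices to prove $\limsup_n\Theta_n(s)/\sqrt n<g(s)$.

By assumption, $P=i[A,\rho_X]$ is a non-zero Hermitian operator on $X$. It has $\langle P\rangle=0$, and~\eqref{eq:A} gives
\[
\langle NP\rangle=\tr\rho_XAP-\tr BP=\tfrac12\tr[\rho_X,A]P=i\eta,\qquad\eta:=\tfrac12\tr P^2>0 .
\]
Put $\widehat N=N_n/\sqrt n$, $\widehat P=P_n/\sqrt n$ and $J=\sin\widehat P$. For $|\epsilon|\le1$, let $\langle\,\cdot\,\rangle_\epsilon$ denote expectations in $\psi_\epsilon=e^{i\epsilon J}\ket\psi^{\otimes n}$.

Our estimator applies $e^{i\epsilon J}$ to $X^n$, measures $A_n$, and adds $\sqrt n\,(s-\langle\widehat N\rangle_\epsilon)$ to the outcome. It meets the constraint on the mean, so
\begin{equation}\label{eq:trial}
\Theta_n(s)/\sqrt n\le\big\langle(\widehat N+s-\langle\widehat N\rangle_\epsilon)_+\big\rangle_\epsilon .
\end{equation}

\emph{Step 1: an expansion that is uniform in $n$.} We claim that for all real 1-Lipschitz functions $f$,
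\begin{equation}\label{eq:taylor}
\langle f(\widehat N)\rangle_\epsilon=\langle f(\widehat N)\rangle+i\epsilon\,\langle[f(\widehat N),J]\rangle+O(\epsilon^2),
\end{equation}
with a constant independent of $n$ and $f$.

We may assume $f(0)=0$, so that $|f(x)|\le|x|$. The second derivative in $\epsilon$ is $-\langle[[f(\widehat N),J],J]\rangle_\epsilon$. As $\|J\|\le1$, its modulus is at most $2\|\widehat N\psi_\epsilon\|+2\|\widehat NJ\psi_\epsilon\|$. Let $c_0=\|[A,P]\|$. Then $\|[\widehat N,\widehat P]\|\le c_0$. Duhamel's formula gives $\|[\widehat N,e^{iO}]\|\le\|[\widehat N,O]\|$ for Hermitian $O$. Hence $\|[\widehat N,J]\|\le c_0$ and $\|[\widehat N,e^{i\epsilon J}]\|\le c_0$. Both vectors above therefore have norm at most $\sqrt\nu+2c_0$, which proves~\eqref{eq:taylor}.

\emph{Step 2: the limit of the linear term.} As in the quantum central limit theorem~\cite{GVV}, a second-order expansion on each copy gives
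\[
\langle e^{ik\widehat N}e^{\pm i\widehat P}\rangle=\big\langle e^{ikN/\sqrt n}e^{\pm iP/\sqrt n}\big\rangle^n\longrightarrow b\,e^{-\nu k^2/2\mp ik\eta},\qquad b:=e^{-\langle P^2\rangle/2}.
\]
By Fourier inversion and dominated convergence,
\[
\langle f(\widehat N)e^{\pm i\widehat P}\rangle\longrightarrow b\,\E f(\sqrt\nu Z\mp\eta)
\]
for smooth, compactly supported $f$. The limit extends to Lipschitz $f$ by approximation. Indeed, $|\langle h(\widehat N)e^{\pm i\widehat P}\rangle|^2\le\langle h(\widehat N)^2\rangle$ for every real function $h$, and the fourth moments of $\widehat N$ are bounded in $n$. Consequently
\begin{equation}\label{eq:linear}
i\,\langle[f(\widehat N),J]\rangle\longrightarrow-b\,\E\big[f(\sqrt\nu Z+\eta)-f(\sqrt\nu Z-\eta)\big].
\end{equation}
Also $\langle f(\widehat N)\rangle\to\E f(\sqrt\nu Z)$, by the classical central limit theorem and the same moment bound.

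\emph{Step 3: the gain.} Taking $f(x)=x$ in~\eqref{eq:taylor} and~\eqref{eq:linear} gives $\langle\widehat N\rangle_\epsilon=-2b\eta\epsilon+O(\epsilon^2)+o(1)$ as $n\to\infty$. Next take $f(x)=(x+s')_+$ with $s'=s+2b\eta\epsilon$. From~\eqref{eq:trial},
\begin{align*}
\limsup_n\frac{\Theta_n(s)}{\sqrt n}&\le g(s')-\epsilon b\,\big[g(s'+\eta)-g(s'-\eta)\big]+O(\epsilon^2)\\
&=g(s)-\epsilon b\,\big[g(s+\eta)-g(s-\eta)-2\eta g'(s)\big]+O(\epsilon^2).
\end{align*}
The last bracket equals
\[
\int_0^\eta(\eta-y)\big(g''(s+y)-g''(s-y)\big)\,dy .
\]
Now $g''$ is the centered Gaussian density of variance $\nu$, which decreases strictly with the distance from 0. For $s\ne0$ the integrand is therefore non-zero and of constant sign on $(0,\eta)$, so the bracket is non-zero. A small $\epsilon$ of the same sign as the bracket makes the bound strictly smaller than $g(s)$. \qed

\end{document}
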